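\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scK}{\mathcal{K}}
\newcommand{\scJ}{\mathcal{J}}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A sharp trade-off between design fit and regression accuracy in joint mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior placed directly on a conditional density can converge at the rate of the smallest subspace that carries the regression. One might hope that a well chosen mixture prior on the joint density of covariates and response could do the same. We prove an obstruction that holds across priors on the weights, kernels, slopes and scales, when each component has a free normal intercept. There is a $\beta$-smooth design on $\R^d$ such that any mixture of log-concave or Student kernels that fits it at rate $\eps_n$ has squared posterior error at least $\eps_n^{-d/\beta}/n$, up to logarithmic factors, for every true conditional density. A minimax fit to the design therefore limits the regression to the rate $n^{-\beta/(2\beta+d)}$, even if the response is pure noise. For normal kernels and the uniform design on a ball the bound is $\eps_n^{-(d-1)}n^{-1-o(1)}$. Both exponents are attained along the whole trade-off curve. When the response scales are bounded below, the same lower bounds hold for the Kullback--Leibler risk of the predictive density, so averaging over the posterior does not repair the loss. A weaker posterior bound holds for every VC family of kernels, at designs that need not vanish anywhere.
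\end{abstract}

\section{Introduction}
\label{intro}

A popular route to nonparametric regression is to fit a mixture to the joint density of the covariates $X\in\R^d$ and the response $Y$, and then to condition on $X$. Proposed by \citet{mew96}, it has been developed for {\it classification} \citep{shahbaba09}, {\it generalized linear responses} \citep{hannah11} and {\it quantile regression} \citep{taddy10}. \citet{wade23} survey these models and their competitors.

Convergence rates for the joint density are available for Dirichlet mixtures of normals \citep{shen13,canale17}. They deteriorate with $d$ and with the roughness of the design, that is, of the density of $X$. Priors placed directly on the regression avoid both effects. \citet{tokdar11} shows that a Gaussian process with random rescaling and projection gives the rate $n^{-\alpha/(2\alpha+d_0)}$ for a regression function, and $n^{-\alpha/(2\alpha+d_0+1)}$ for a conditional density, up to logarithmic factors. Here the truth is $\alpha$-smooth with $\alpha>1$ and depends on a projection of rank $d_0$. \citet{shen16} and \citet{norets17} obtain related results for other priors. \citet{tokdar11} closes by suggesting that the joint formulation gives slower rates and wider credible bands. \citet{norets17} raise the question whether a joint model can reach the optimal conditional rate when the conditional density is smoother than the joint one. \citet{wade14} identify a likely obstacle: the covariates can force the sample into many small clusters, each with its own regression line.

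To fix ideas, let $X$ be uniform on the unit ball and let $Y$ be linear in $X$ with normal errors. One component describes the conditional density exactly, but many normal components are needed to describe the ball. There are two reasons why this observation, or even a proof that some particular posterior is slow, does not decide the matter. First, the prior is at our disposal. Other weights, scale distributions or kernels might let a few large components carry the regression while the rest correct the design. Second, what is usually reported is the predictive density. It averages over a vast number of partitions, and their errors might cancel. So we ask two questions. Can any choice of prior make a joint mixture accurate for both the design and the regression? If not, can its predictive density be accurate all the same?

We answer both in the negative, under the conditions of Section \ref{setup}, and find the exact exponent at which one accuracy is exchanged for the other. The bounds hold at a fixed design and at every true conditional density. Familiar lower bounds for posteriors rest on small ball probabilities of a given prior \citep{castillo08,bhattacharya14}, or on the linearity of a Gaussian posterior mean \citep{giordano22}. Neither is available here. Our main tool is a bound on the Hessian of the log marginal likelihood, which turns a geometric property of the kernels into a lower bound on predictive risk without identifying the posterior.

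Section \ref{main} states the results. Section \ref{basic} proves two general theorems, on posterior spread and on predictive risk, and deduces the results from them. Section \ref{disc} comments on the assumptions and on what remains open.

\section{Main results}
\label{main}

\subsection{Joint mixture models}
\label{setup}

Let $(X_i,Y_i)$, $i\le n$, be independent draws from $f_0(x,y)=p_0(x)g_0(y|x)$. Write $P_0$ for the law of $X_i$, $\|\cdot\|$ for the $L_2(P_0)$ norm, $|\cdot|$ for the Euclidean norm and $\bbU_d$ for the closed unit ball. The Hellinger metric is given by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and conditional densities are compared by
\[
\rho^2(g,g')=\int h^2\{g(\cdot|x),g'(\cdot|x)\}\,P_0(dx).
\]
The letters $c$ and $C$ denote positive constants, free of $n$, that may change between appearances.

Let $\scK$ be a family of densities on $\R^d$ and let $\phi_\tau$ be the $N(0,\tau^2)$ density. A {\it joint mixture} with kernels in $\scK$ is
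\begin{equation}
f(x,y)=\sum_{k\ge1}\pi_k\,\kappa_k(x)\,\phi_{\tau_k}\{y-a_k-b_k(x)\},\qquad \kappa_k\in\scK .
\label{model}
\end{equation}
The parameter $\eta=(\pi_k,\kappa_k,b_k,\tau_k,s_k)_{k\ge1}$ has an {\it arbitrary} prior, which may depend on $n$ and even on $p_0$. Given $\eta$, the intercepts $a_k$ are independent $N(0,s_k^2)$. The $b_k$ are arbitrary measurable functions; they absorb slopes, prior means and any regression term common to all components. Every mixture of $(d+1)$-variate normals whose means are conditionally independent and normal has this form.

Put $p=\sum_k\pi_k\kappa_k$ and $w_k=\pi_k\kappa_k/p$. The induced conditional density is $g=f/p$, and the regression function, when it exists, is $m=\sum_kw_k(a_k+b_k)$. Where $p=0$ we set $w_k=0$ and define $g$ arbitrarily. The prior is denoted $\Pi$ and the posterior $\Pi^n$.

Let $\eps_n\le n^{-c}$ satisfy $n\eps_n^2\to\infty$. For a constant $C_0>0$, call the components in
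\[
R=\bigl\{k\le n\eps_n^2:\ n^{-C_0}\le\tau_k\le n^{C_0},\ \tau_k\le s_k(\log n)^{C_0}\bigr\}
\]
{\it regular}. We say that the model {\it fits the design at rate} $\eps_n$ if
\begin{itemize}
\item[(C1)] $\int\prod_{i\le n}(f/f_0)(X_i,Y_i)\,d\Pi\ge e^{-n\eps_n^2}$ with probability tending to one,
\item[(C2)] $\Pi^n\{h(p,p_0)\le\eps_n\}\to1$ in probability,
\item[(C3)] $\Pi^n\{\sum_{k\notin R}\pi_k\le\eps_n^2\}\to1$ in probability.
\end{itemize}
These are the usual products of a rate proof for the joint density \citep{ggv00}. Prior mass gives (C1), tests give (C2), and (C3) is a sieve condition. Some conclusions also use
\begin{itemize}
\item[(C4)] there is a constant $t_0>0$ such that $\tau_k\ge t_0$ and $s_k\ge t_0$ for all $k$, almost surely.
\end{itemize}

Let $\hat g_n(y|x)$ be the Bayes predictive density of $Y_n$ given $X_n=x$ and the first $n-1$ pairs. Its risk is
\[
\scR_n=\E\iint g_0(y|x)\log\frac{g_0(y|x)}{\hat g_n(y|x)}\,dy\,P_0(dx),
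\]
where $\E$ is expectation under $f_0$. We say that {\it the regression error is at least} $\delta_n$ if the following three statements hold.
\begin{itemize}
\item[(L1)] $\sup_{\tilde g}\Pi^n\{\rho(g,\tilde g)\le\delta_n\}\to0$ in probability.
\item[(L2)] Under (C4), $\sup_{\tilde m}\Pi^n\{\|m-\tilde m\|\le\delta_n\}\to0$ in probability.
\item[(L3)] Under (C4), if $g_0$ is positive and $g_0$, $\partial_yg_0$, $\partial_y^2g_0$ are continuous on $\bbU_d\times\R$, then $\scR_n\ge\delta_n^2$ for all large $n$.
\end{itemize}
The suprema are over all conditional densities and all functions. Taking the truth as center shows that the posterior converges no faster than $\delta_n$. Taking other centers shows that every credible ball of fixed level has radius larger than $\delta_n$.

\subsection{Smooth designs}

For $\nu>0$, let $\scK_\nu$ consist of the densities on $\R^d$ such that $\varphi^{-1/(1+\nu)}$ is convex for each of their $d$ coordinate marginals $\varphi$. This infinite dimensional family contains every log-concave density and every multivariate Student density with at least $\nu$ degrees of freedom.

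\begin{theorem}
\label{thm smooth}
For every $\beta>0$ there is a density $p_0$ supported in $\bbU_d$, with $\sqrt{p_0}$ H\"older $\beta$-smooth on $\R^d$, that has the following property. For every $g_0$, every $\nu>0$ and every joint mixture with kernels in $\scK_\nu$ that fits the design at rate $\eps_n$, the regression error is at least $\delta_n$, where, for some $C$,
\[
\delta_n^2=\frac{\eps_n^{-d/\beta}}{n(\log n)^{C}}.
\]
\end{theorem}

The minimax Hellinger rate for this smoothness is $n^{-\beta/(2\beta+d)}$ \citep{birge83}. If $\eps_n$ equals it up to logarithmic factors, then so does $\delta_n$. The smoothness of $g_0$ and the number of directions on which it depends give no help. With normal errors, the projected Gaussian process of \citet{tokdar11} is then polynomially faster whenever $\alpha/d_0>\beta/d$.

\subsection{Designs on the unit ball}

The design in Theorem \ref{thm smooth} is built to be difficult. For normal kernels the uniform design already suffices.

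\begin{theorem}
\label{thm ball}
Let $d\ge2$ and let $p_0$ be bounded away from zero and infinity on $\bbU_d$ and vanish elsewhere. For every $g_0$, every $\gamma>0$ and every joint mixture with normal kernels, of arbitrary means and covariance matrices, that fits the design at rate $\eps_n$, the regression error is at least $\delta_n$, where
\[
\delta_n^2=\frac{\eps_n^{-(d-1)}}{n^{1+\gamma}} .
\]
\end{theorem}

An upper bound for the joint density thus becomes a lower bound for the regression. We illustrate this with the model of \citet{mew96}, with fixed hyperparameters.

\begin{corollary}
\label{cor mew}
Let $d\ge2$, let $X$ be uniform on $\bbU_d$ and let $Y$ be linear in $X$ with $N(0,\tau_0^2)$ errors. Let the prior be a Dirichlet process mixture of $(d+1)$-variate normals whose base measure has independent normal mean and inverse Wishart covariance. Then (L1) holds with $\delta_n=n^{-3/(d+5)-\gamma}$ for every $\gamma>0$. If the base measure is conditioned on the residual standard deviation exceeding some $t_0\in(0,\tau_0)$, then (C4) holds and (L1)--(L3) hold with this $\delta_n$.
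\end{corollary}

With 25 covariates, a linear regression is learned no faster than $n^{-1/10}$, up to a factor $n^{o(1)}$.

\subsection{Arbitrary kernels}

The preceding theorems use the shape of the kernels and the zeros of the design. Both can be dispensed with, at some cost in the exponent.

\begin{theorem}
\label{thm vc}
Suppose $\{t\kappa:t\ge0,\kappa\in\scK\}$ is a VC-subgraph class. Let $\beta>0$ and let $\bar p$ be any density that is bounded away from zero and infinity on some cube. There is a density $p_0$, with $p_0-\bar p$ supported in the cube and of arbitrarily small H\"older $\beta$ norm, that has the following property. For every $g_0$ and every joint mixture with kernels in $\scK$ satisfying (C2) and (C3), statements (L1) and (L2) hold with
\[
\delta_n^2=\frac{\eps_n^{2-d/\beta}}{n(\log n)^{C}} .
\]
\end{theorem}

At the minimax design rate, $\delta_n$ is $n^{-2\beta/(2\beta+d)}$ up to logarithmic factors. The exponent still tends to zero as $d$ grows.

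\subsection{Sharpness}

\begin{theorem}
\label{thm sharp}
Let $Y$ be linear in $X$ with normal errors. Let $p_0$ be the design of Theorem \ref{thm smooth} and $J^*_n=\eps_n^{-d/\beta}$, or let $p_0$ be uniform on $\bbU_d$, $d\ge2$, and $J^*_n=\eps_n^{-(d-1)}$. Suppose $J^*_nn^\gamma\le n\eps_n^2$ for a given $\gamma>0$. Then there is a joint mixture with normal kernels, satisfying (C1)--(C4), such that
\[
\Pi^n\{\rho^2(g,g_0)\le J^*_nn^{\gamma-1}\}\to1
\]
in probability. Its predictive risk, averaged over sample sizes $1,\ldots,n$, is at most $J^*_nn^{\gamma-1}$ for large $n$.
\end{theorem}

The restriction on $\eps_n$ is necessary up to the factor $n^\gamma$, because Theorem \ref{thm spread} below shows that (C1)--(C3) force $n\eps_n^2\ge J^*_nn^{-o(1)}$. So the exponents in Theorems \ref{thm smooth} and \ref{thm ball} are exact over the whole feasible range.

\section{Locality properties of joint mixtures}
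\label{basic}

Throughout we write $\eps=\eps_n$. We extend $\Pi^n$ to the labels $k_1,\ldots,k_n$ of the components that generate the observations, and put $n_k=\#\{i:k_i=k\}$. Call $\eta$ {\it typical} if it satisfies the inequalities in (C2) and (C3). For typical $\eta$ and any set $A$,
\begin{equation}
\int_{p_0=0}p\le\eps^2,\qquad \int_Ap\le2P_0(A)+2\eps^2,\qquad P_0(p<p_0/4)\le4\eps^2 .
\label{hell}
\end{equation}
The labels are controlled by a standard change of measure.

\begin{lemma}
\label{lem count}
Let $\Delta(x,k)\in[0,1]$ be a function that may depend on $\eta$ and $n$, and put $\bar\Delta=\sum_k\pi_k\int\Delta(x,k)\kappa_k(x)dx$. Under (C1),
$\Pi^n\{\sum_i\Delta(X_i,k_i)>2n\bar\Delta+2n\eps^2\}\to0$ in probability.
\end{lemma}

\begin{proof}
Since $e^\Delta\le1+2\Delta$, the event has probability at most $e^{-2n\eps^2}$ when data and labels are drawn from any fixed member of (\ref{model}). By Fubini's theorem, the numerator of its posterior probability, with the likelihood divided by $\prod_if_0(X_i,Y_i)$, has expectation at most $e^{-2n\eps^2}$. The denominator is bounded below by (C1).
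\end{proof}

Theorems \ref{thm smooth} and \ref{thm ball} reduce to a property of $\scK$ and $p_0$ in which the prior plays no part. We say that $\scK$ {\it resolves} $J=J_n$ {\it cells} if there are a number $q=q_n>0$ and functions $\psi_1,\ldots,\psi_J:\R^d\to[0,1]$, with disjoint cells $A_j=\{\psi_j>0\}$, such that
\begin{gather}
cq\le P_0(\psi_j=1)\le P_0(A_j)\le q,\qquad \eps^2=o(Jq),\label{cell1}\\
\sup\ \sum_k\pi_k\sum_{j\le J}\Var_{\kappa_k}(\psi_j)=o(Jq).\label{cell2}
\end{gather}
The supremum is over all mixtures $p=\sum_k\pi_k\kappa_k$ of members of $\scK$ with $h(p,p_0)\le\eps$. In words, the label of an observation nearly determines its cell in every mixture that fits the design.

Given such cells, put $v_{jk}=\int\psi_j\kappa_k$ for $k\in R$ and $v_{jk}=0$ otherwise, so that $\sum_jv_{jk}\le1$. From now on let
$\Delta(x,k)=\frac12\sum_j\{\psi_j(x)-v_{jk}\}^2\in[0,1]$.
The regular components contribute $o(Jq)$ to $\bar\Delta$ by (\ref{cell2}), and the others at most $\eps^2$. Hence, for a deterministic sequence $o(1)$,
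\begin{equation}
\bar\Delta\le o(1)Jq\ \text{ for typical }\eta,\qquad
\Pi^n\Bigl\{\sum_i\Delta(X_i,k_i)\le o(1)\,nJq\Bigr\}\to1\ \text{ in probability}.
\label{mismatch}
\end{equation}

\subsection{Posterior spread}

The spread of the posterior is governed by
\[
\Xi=\sum_{k\in R}\frac{\|w_k\|^2}{n_k+1},
\]
which is a function of $\eta$ and the labels.

\begin{lemma}
\label{lem anti}
Given the data, $\eta$ and the labels, and for any $\tilde g$ and $\delta>0$, the probability that $\rho(g,\tilde g)\le\delta$ is at most $C\delta(\log n)^{C_0+1/2}\,\Xi^{-1/2}$. Under (C4), for any $\tilde m$, the probability that $\|m-\tilde m\|\le\delta$ is at most $C\delta\,\Xi^{-1/2}$.
\end{lemma}

\begin{proof}
Write $P$ and $E$ for the conditional law. Under it the $a_k$ are independent normal variables with precisions $\Lambda_k=n_k/\tau_k^2+1/s_k^2$. The regular $\tau_k$ occupy $O(\log n)$ dyadic ranges. So for some $\tau$, the set $R'=\{k\in R:\tau\le\tau_k<2\tau\}$ contributes at least $c\,\Xi/\log n$ to $\Xi$. Condition also on the intercepts outside $R'$, and consider
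\[
F(x)=\int e^{iy/\tau}g(y|x)dy=\text{const}+\sum_{k\in R'}\alpha_ke^{i\theta_k},
\]
where $\alpha_k=w_k(x)e^{-\tau_k^2/(2\tau^2)}\ge e^{-2}w_k(x)$, and $\theta_k=\{a_k+b_k(x)\}/\tau$ has precision $\lambda_k=\tau^2\Lambda_k\le n_k+(\log n)^{2C_0}$. Put $V(x)=\sum_{k\in R'}\alpha_k^2/(\lambda_k+1)$. Then $\bar V=\int VdP_0\ge c\,\Xi(\log n)^{-2C_0-1}$.

Fix $x$ with $V(x)>0$, $z\in\mathbb C$ and $r>0$. Let $\Phi$ be smooth and nondecreasing, with $|\Phi|\le2r$ and with $\Phi'\ge1$ within distance $r$ of $\mathrm{Im}\,z$. Integration by parts in $\theta_k$ gives
\[
E\{\Phi'(\mathrm{Im}F)\,\alpha_k\cos^2\theta_k\}=E\{\Phi(\mathrm{Im}F)\,T_k\},\qquad
T_k=\lambda_k(\theta_k-E\theta_k)\cos\theta_k+\sin\theta_k .
\]
The $T_k$ are independent and centered, and $ET_k^2=\lambda_kE\cos^2\theta_k+E\sin^2\theta_k\le\lambda_k+1$. Multiply by $\alpha_k/(\lambda_k+1)$, sum over $R'$ and use the Cauchy--Schwarz inequality to get
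\[
E\Bigl\{1(|F-z|\le r)\sum_{k\in R'}\frac{\alpha_k^2\cos^2\theta_k}{\lambda_k+1}\Bigr\}\le2r\sqrt{V}.
\]
The real part gives the same bound with $\sin^2\theta_k$. Adding the two yields
\begin{equation}
P(|F(x)-z|\le r)\le4r/\sqrt{V(x)}.
\label{point}
\end{equation}

Define $\tilde F$ from $\tilde g$ in the same way. If $\rho(g,\tilde g)\le\delta$ then $\|F-\tilde F\|\le2\delta$. In that case the set of $x$ with $|F-\tilde F|^2\le8\delta^2V/\bar V$ has measure at least $1/2$ under the probability $V\,dP_0/\bar V$. By (\ref{point}) the expected measure of this set is at most $C\delta\bar V^{-1/2}$, and Markov's inequality gives the first claim.

For the second claim, condition on the intercepts outside $R$. Then $m(x)$ is normal with variance $V(x)=\sum_{k\in R}w_k(x)^2/\Lambda_k$. So (\ref{point}) holds for $m$, and $\bar V\ge t_0^2\,\Xi$. The same integration applies.
\end{proof}

\begin{theorem}
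\label{thm spread}
If (C1)--(C3) hold and $\scK$ resolves $J$ cells, then (L1) and (L2) hold with $\delta_n^2=J/\{n(\log n)^{2C_0+2}\}$. Moreover $J\le2n\eps^2$ for large $n$, and $nq\to\infty$.
\end{theorem}

\begin{proof}
Let $\eta$ be typical. The sets $S_j=\{k:v_{jk}>1/2\}$ are disjoint subsets of $R$. Put $S=\bigcup_jS_j$ and $W_j=\sum_{k\in S_j}w_k$. If $\psi_j(x)=1$ and $k\notin S_j$ then $\Delta(x,k)\ge1/8$. Hence by (\ref{hell}) and (\ref{mismatch}),
\[
\sum_j\int_{\psi_j=1}(1-W_j)\,dP_0\le4\eps^2+32\bar\Delta=o(Jq).
\]
For large $n$, at least $J/2$ indices therefore satisfy $\int_{A_j}W_jdP_0\ge cq$, and so $\|W_j\|\ge c\sqrt q$. It follows that $\sum_{k\in S}\|w_k\|\ge cJ\sqrt q$. It also follows that $J/2\le|S|\le n\eps^2=o(nJq)$, which proves the last two assertions.

Each component in $S$ has more than half its mass in $\bigcup_jA_j$, so $\sum_{k\in S}\pi_k\le CJq$ by (\ref{hell}). Apply Lemma \ref{lem count} to the indicator of $k\in S$. With posterior probability tending to one, $\sum_{k\in S}(n_k+1)\le CnJq$, and then
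\[
\Xi\ge\frac{(\sum_{k\in S}\|w_k\|)^2}{\sum_{k\in S}(n_k+1)}\ge\frac{cJ}{n}.
\]
Now use Lemma \ref{lem anti}.
\end{proof}

\subsection{Predictive risk}

A diffuse posterior can have an accurate mean, so (L3) needs a different argument. The marginal likelihood has little downward curvature when all responses in one cell are moved together, because the intercepts can follow. The true likelihood has substantial curvature in that direction. The discrepancy forces the predictive density to follow the noise in each cell. The integration by parts below is in the spirit of \citet{stein81} and of the covariance penalties of \citet{efron04}.

\begin{theorem}
\label{thm pred}
Suppose (C1)--(C4) hold, $p_0$ is supported in $\bbU_d$, $g_0$ is as in (L3), and $\scK$ resolves $J$ cells. Then $\scR_n\ge cJ/n$ for all large $n$.
\end{theorem}

\begin{proof}
We may assume $\scR_n<\infty$. Primes denote derivatives in $y$, and $X=(X_1,\ldots,X_n)$.

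{\it Step 1: a cutoff.} Let $\chi(y)=\chi_1(y/T)$, where $\chi_1:\R\to[0,1]$ is smooth, equals one on $[-1,1]$ and vanishes off $[-2,2]$. Integration by parts gives
\[
I(x):=-\int\chi^2g_0\,(\log g_0)''dy=\int\chi^2\frac{(g_0')^2}{g_0}dy-\int(\chi^2)''g_0\,dy .
\]
The last integral is $O(T^{-2})$. By continuity and compactness of $\bbU_d$, there is an $I_0>0$ such that $I(x)\ge I_0$ on $\bbU_d$ for all large $T$. By Scheff\'e's lemma the densities $g_0(\cdot|x)$ form a compact subset of $L_1$, and so are tight. Fix $T$ so large that also $\int_{|y|>T}g_0(y|x)dy\le t_0^2I_0/8$ on $\bbU_d$.

Let $\scJ$ be the set of cells that contain at most $2nq$ of the $X_i$. Take $\scJ$ to be empty if the prior predictive density of $X$ vanishes, an event whose probability tends to zero by (C1). Put $H=\sum_{j\in\scJ}\sum_i\psi_j(X_i)^2$. Then $H\le2nJq$. Since $nq\to\infty$, Chebyshev's inequality for the cell counts and (\ref{cell1}) give $\E H\ge cnJq$.

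{\it Step 2: curvature of the marginal likelihood.} Fix $X$ with $\scJ$ nonempty, and let $\ell(y)$, $y\in\R^n$, be the log marginal density of the responses given $X$. Given $X$, $\eta$ and the labels, the response vector is normal with covariance
\[
\Gamma_{il}=\tau_{k_i}^21(i=l)+s_{k_i}^21(k_i=k_l),\qquad \Gamma\succeq t_0^2I .
\]
So $e^\ell$ is a mixture of normal densities with uniformly bounded derivatives, and $\ell$ is smooth. Its Hessian is the posterior mean of $-\Gamma^{-1}$ plus the posterior covariance of the normal score. Writing $E^n$ for posterior expectation, we get
\begin{equation}
\nabla^2\ell(Y)\succeq-E^n\Gamma^{-1}\succeq-t_0^{-2}I .
\label{hess}
\end{equation}
For every $z\in\R^n$,
\begin{equation}
z^\top\Gamma^{-1}z=\min_v\Bigl\{\sum_i\frac{(z_i-v_{k_i})^2}{\tau_{k_i}^2}+\sum_k\frac{v_k^2}{s_k^2}\Bigr\}.
\label{ridge}
\end{equation}
Let $z_j$ be the vector with coordinates $\psi_j(X_i)\chi(Y_i)$. Taking $v_k=v_{jk}$ in (\ref{ridge}), and using $\sum_{j,k}v_{jk}^2\le|R|\le n\eps^2$, gives
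\[
t_0^2\sum_{j\in\scJ}z_j^\top\Gamma^{-1}z_j\le4\sum_i\Delta(X_i,k_i)+n\eps^2+2\sum_{j\in\scJ}\sum_i\psi_j(X_i)^21(|Y_i|>T).
\]
We use this on the event in (\ref{mismatch}), where the first two terms are $o(nJq)$. Off that event, the choice $v=0$ bounds the left side by $2nJq$. With the choice of $T$ and (\ref{hess}), this shows that for large $n$,
\begin{equation}
\E\sum_{j\in\scJ}z_j^\top\nabla^2\ell(Y)z_j\ge-\frac{I_0}4\E H-o(nJq)\ge-\frac{I_0}2\E H .
\label{flat}
\end{equation}

{\it Step 3: integration by parts.} Let $\hat g_{-i}$ be the predictive conditional density based on all pairs except the $i$th, and put $r_i=\log(\hat g_{-i}/g_0)(Y_i|X_i)$. By symmetry,
\[
\E(e^{r_i}-1-r_i)=\scR_n,
\]
and in particular $\E|r_i|<\infty$. As a function of $Y_i$, $\ell$ differs from $r_i+\log g_0(Y_i|X_i)$ by a constant. Let $B_i$ and $D_i$ be the values of $(\chi^2g_0)''/g_0$ and $(\chi g_0)'/g_0$ at $(X_i,Y_i)$. They are bounded, and given $X$ the $D_i$ are independent and centered. Integrating by parts twice over the compact support of $\chi$,
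\begin{align*}
\E\{\chi(Y_i)^2\partial_i^2\ell\mid X\}&=-I(X_i)+\E(B_ir_i\mid X),\\
\E\{\chi(Y_i)\chi(Y_l)\partial_i\partial_l\ell\mid X\}&=\E(D_iD_lr_i\mid X),\qquad l\ne i .
\end{align*}
Fubini's theorem applies in the first line because $\partial_i^2\ell$ is bounded below. It applies in the second because, by (\ref{hess}), the off-diagonal entries of $\nabla^2\ell+t_0^{-2}I$ are dominated by the diagonal ones. Substituting in (\ref{flat}) yields
\begin{equation}
\E\sum_iU_ir_i\ge\frac{I_0}2\E H\ge c_1nJq,
\label{corr}
\end{equation}
where $c_1>0$ is a constant and
\[
U_i=\sum_{j\in\scJ}\psi_j(X_i)\Bigl\{\psi_j(X_i)B_i+D_i\sum_{l\ne i}\psi_j(X_l)D_l\Bigr\}.
\]

{\it Step 4: duality.} The cells are disjoint and those in $\scJ$ hold at most $2nq$ points each. So for a constant $C_1$ we have $|U_i|\le C_1nq$ and $\E\sum_iU_i^2\le C_1J(nq)^2$. For $w>-1$ and all real $r$,
\[
wr-(e^r-1-r)\le(1+w)\log(1+w)-w\le w^2 .
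\]
Apply this with $w=\lambda U_i/(nq)$, where $0<\lambda<1/C_1$, and sum over $i$. By (\ref{corr}), $c_1\lambda J\le n\scR_n+C_1\lambda^2J$. A small constant $\lambda$ gives the result.
\end{proof}

\subsection{Counting cells}

By Theorems \ref{thm spread} and \ref{thm pred}, it remains to exhibit enough cells.

\begin{proof}[Proof of Theorem \ref{thm smooth}]
As $\scK_\nu$ is invariant under scaling, we may construct $p_0$ in $[0,1]^d$. For an integer $l$ put $\sigma=2^{-l}$. Call the intervals $(2i\sigma,(2i+1)\sigma)\subset[0,1]$ {\it teeth}, and call the two intervals of length $\sigma$ that adjoin a tooth its {\it gaps}. A cube of level $l$ is a product of $d$ teeth, the first of which lies, together with its gaps, in $(1/(l+1),1/l)$. For $l$ at least a large $l_0$ there are $J_l\asymp2^{ld}l^{-2}$ such cubes. Let $\zeta_0(x)=\prod_i\exp[-1/\{x_i(1-x_i)\}]$ on $(0,1)^d$, and $\zeta_0=0$ elsewhere. Define $p_0$ by
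\[
\sqrt{p_0(x)}\ \propto\ \sum_{l\ge l_0}2^{-l\beta}\sum_{A\text{ of level }l}\zeta_0\{2^l(x-x_A)\},
\]
where $x_A$ is the lowest corner of $A$. The terms have disjoint supports and uniformly bounded H\"older $\beta$ norms, so $\sqrt{p_0}$ is H\"older $\beta$-smooth.

We need a fact in one dimension. Let $\varphi$ be a density with $\varphi^{-1/(1+\nu)}$ convex, and take a family of teeth of one level whose gaps have total mass at most $\lambda>0$. Then {\it either the teeth have total mass at most $C\lambda$, or one of them has mass at least $1-C\lambda$.}

To see this, note that $\varphi$ is unimodal and that at most one tooth is at distance less than $\sigma/2$ from a chosen mode. Each other tooth has at most twice the mass of the half gap that adjoins it on the side of the mode. Together these teeth have mass at most $2\lambda$. Suppose the remaining tooth has mass above $2^{1+\nu}\lambda$. Then $\varphi>2^{1+\nu}\lambda/\sigma$ somewhere in it, while $\varphi(x_1)\le\lambda/\sigma$ for some $x_1$ in its right gap. Convexity gives
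\[
\varphi(x_1+t)\le(\lambda/\sigma)\{1+t/(4\sigma)\}^{-1-\nu},\qquad t\ge0,
\]
which integrates to $4\lambda/\nu$. The same holds on the left, and the fact follows.

Now let $\psi_j$ be the indicators of the cubes of level $l$. Let $\kappa\in\scK_\nu$ give mass at most $\lambda$ to $\{p_0=0\}$. We claim that
\begin{equation}
\sum_j\Var_\kappa(\psi_j)\le C\lambda .
\label{leak}
\end{equation}
Apply the fact to the first marginal and the teeth that occur as first factors. If these have total mass at most $C\lambda$, then so do the cubes, and (\ref{leak}) holds. Otherwise the first coordinate lies in one such tooth with probability at least $1-C\lambda$. Each other coordinate then falls outside the teeth with probability at most $C\lambda$. A second use of the fact shows that either $\lambda\ge c$, or a single cube has mass at least $1-C\lambda$. In both cases (\ref{leak}) holds.

By (\ref{leak}) and (\ref{hell}), the left side of (\ref{cell2}) is at most $C\eps^2$. Take the largest $l$ with $2^{-2l\beta}\ge\eps^2(\log n)^3$, and note that $l\asymp\log n$. Each cube of this level has the same probability $q\asymp2^{-l(2\beta+d)}$, so $J_lq\ge c\eps^2\log n$. Hence $\scK_\nu$ resolves $J_l\ge\eps^{-d/\beta}(\log n)^{-C}$ cells.
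\end{proof}

On the ball the cells are boundary caps, of the kind used to approximate convex bodies by polytopes \citep{dudley74}.

\begin{proof}[Proof of Theorem \ref{thm ball}]
Put $L=\log n$ and $u=\eps^2n^{2\gamma}$, with $\gamma\in(0,1)$ so small that $u\to0$. Constants may depend on $\gamma$. Let $e_1,\ldots,e_J$ be a maximal $4\sqrt u$-separated subset of the unit sphere, and let
\[
\psi_j(x)=\vartheta\Bigl(\frac{1-|x|^2}u\Bigr)\vartheta\Bigl(\frac{|x-e_j|}{\sqrt u}\Bigr),\qquad\vartheta(t)=\min\{1,(2-|t|)_+\}.
\]
Then $J\asymp u^{-(d-1)/2}$, and (\ref{cell1}) holds with $q\asymp u^{(d+1)/2}$ and $Jq\asymp u$. All cells lie in $D=\{|x|^2\ge1-2u\}$.

Consider a kernel $\kappa=N(\mu,\Sigma)$, and note that $\sum_j\Var_\kappa(\psi_j)\le\kappa(D)$. Let $r_0\le r_1$ be the Mahalanobis distances from $\mu$ to $D$ and to $\{|x|\ge1\}$. The latter set contains a half-space at distance at most $r_1$. Therefore
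\[
\kappa(D)\le C(1+r_0)^de^{-r_0^2/2},\qquad\kappa(\bbU_d^c)\ge c(1+r_1)^{-1}e^{-r_1^2/2}.
\]
For large $n$, if $r_0\ge2\sqrt L$ then $\kappa(D)\le1/n$. If $r_0<2\sqrt L$ and $r_1-r_0\le\gamma\sqrt L/4$, then $\kappa(D)\le n^\gamma\kappa(\bbU_d^c)$. By (\ref{hell}), kernels of these two kinds contribute at most $1/n+n^\gamma\eps^2=o(u)$ to (\ref{cell2}).

For any other kernel, let $x_*$ be the nearest point of $D$. For $|z|\le\gamma\sqrt L/4$ both points $x_*\pm\Sigma^{1/2}z$ lie in $\bbU_d$, whence
\[
|\Sigma^{1/2}z|^2+2|z^\top\Sigma^{1/2}x_*|\le2u .
\]
So $\tr\Sigma\le Cu/L$ and $|\Sigma^{1/2}x_*|\le Cu/\sqrt L$. Since $\mu=x_*+\Sigma^{1/2}z_*$ with $|z_*|\le2\sqrt L$, it follows that
\[
\mu^\top\Sigma\mu\le Cu^2/L,\qquad|\mu|^2\ge1-Cu .
\]
Let $X,X'$ be independent draws from $\kappa$. At most two of the differences $\psi_j(X)-\psi_j(X')$ are nonzero, and $\Var|X|^2=4\mu^\top\Sigma\mu+2\tr\Sigma^2$. As $\vartheta$ is Lipschitz,
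\[
\sum_j\Var_\kappa(\psi_j)\le C\Bigl(\frac{\Var|X|^2}{u^2}+\frac{\tr\Sigma}u\Bigr)\le\frac CL .
\]
Such a kernel gives mass at least $1/2$ to $\{|x|^2\ge1-Cu\}$. By (\ref{hell}), these kernels have total weight at most $Cu$, so they contribute at most $Cu/L=o(u)$ to (\ref{cell2}).

Thus normal kernels resolve $J\asymp\eps^{-(d-1)}n^{-(d-1)\gamma}$ cells, and $\gamma$ can be arbitrarily small.
\end{proof}

\subsection{Kernels without shape restrictions}

For general kernels we bound $\Xi$ directly, using Maurey's sampling argument \citep[see][]{barron93}.

\begin{proof}[Proof of Theorem \ref{thm vc}]
Rescale so that the cube is $Q=[0,1]^d$, and choose $H$ with $2/H\le\bar p\le H/2$ on $Q$. Let $\zeta\neq0$ be smooth with compact support in $(0,1)^d$ and integral zero. With independent random signs $\xi_{li}$, put
\[
p_0(x)=\bar p(x)+\sum_{l\ge1}\alpha_l\sum_{i\in\{0,\ldots,2^l-1\}^d}\xi_{li}\,\zeta(2^lx-i),\qquad\alpha_l=c_0l^{-2}2^{-l\beta}.
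\]
For small $c_0$ the perturbation has small H\"older $\beta$ norm and $1/H\le p_0\le H$ on $Q$. Let $e_J$ be the infimum of $\int_Q|\min(\hat p,H)-p_0|$ over nonnegative combinations $\hat p$ of $J$ members of $\scK$.

Fix a function $F$ and the signs at all levels but $l$. On each of the $2^{ld}$ subcubes, at least one of the two signs makes $\int|F-p_0|\ge\alpha_l2^{-ld}\int|\zeta|$. By Hoeffding's inequality, $\int_Q|F-p_0|\ge c\alpha_l$ except with probability $\exp(-2^{ld}/8)$.

The functions $\min(t\kappa,H)$ form a bounded VC-subgraph class, so their $L_1(Q)$ covering numbers are polynomial in the inverse radius \citep[Theorem 2.6.7]{vdvw96}. Truncating each term of $\hat p$ at $H$ does not change $\min(\hat p,H)$. Hence, for $J_l=\lfloor2^{ld}/l^2\rfloor$, the functions $\min(\hat p,H)$ have a $c\alpha_l/2$-net of log cardinality $O(lJ_l)=o(2^{ld})$. By a union bound and the Borel--Cantelli lemma, we can fix the signs so that $e_{J_l}\ge c\alpha_l/2$ for all large $l$. In particular there is a $J\ge\eps^{-d/\beta}(\log n)^{-C}$ with $e_J\ge4\eps$.

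Let $\eta$ be typical and put $\Theta=\sum_{k\in R}\|w_k\|$. Draw $J$ indices independently from $R$ with probabilities $\|w_k\|/\Theta$, and let $\hat w$ be the average of the corresponding functions $\Theta w_k/\|w_k\|$. (Take $\hat w=0$ if $\Theta=0$.) The mean of $\|\hat w-\sum_{k\in R}w_k\|^2$ is at most $\Theta^2/J$, so some draw satisfies this bound. Then $\hat p=p\hat w$ is a nonnegative combination of $J$ kernels, and
\[
\int_{p\le4p_0}|\hat p-p_0|\le\frac{4\Theta}{\sqrt J}+\sum_{k\notin R}\pi_k+\int|p-p_0|\le\frac{4\Theta}{\sqrt J}+\eps^2+2\eps .
\]
Also $P_0(p>4p_0)\le\eps^2$, so the rest of $Q$ has volume at most $H\eps^2$. Therefore $4\eps\le e_J\le4\Theta/\sqrt J+3\eps$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\Xi\ge\frac{\Theta^2}{n+|R|}\ge\frac{\eps^2J}{32n},
\]
and Lemma \ref{lem anti} completes the proof.
\end{proof}

\subsection{Attaining the bounds}

The next construction combines the bias correction of \citet{kruijer10} with the moment matching of \citet{ghosal01}.

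\begin{lemma}
\label{lem approx}
Let $p_0$ and $J_n^*$ be as in Theorem \ref{thm sharp}, and let $\gamma>0$. For large $n$ there is a mixture $p^*$ of at most $J_n^*n^\gamma$ normal densities such that $h(p^*,p_0)\le\eps$ and, with probability tending to one, $\prod_i(p^*/p_0)(X_i)\ge e^{-n\eps^2/2}$. In the uniform case its weights exceed $n^{-C}$, its means lie in $\bbU_d$, and its covariance eigenvalues lie in $[\eps^4n^{-\gamma},1]$.
\end{lemma}

\begin{proof}
Fix a large even integer $M$ and put $t=n^{-2/M}$. First consider a single {\it piece} $\xi=\zeta^M\varrho$. Here $\zeta\ge0$ is smooth with compact support, and $\varrho$ is smooth and positive on that support. With $\mathcal L$ the Laplacian, let
\[
\xi^\circ=\sum_{j<M/2}\frac{(-t^2/2)^j}{j!}\mathcal L^j\xi .
\]
Taylor's formula for the heat semigroup shows that the convolution of $\xi^\circ$ with $N(0,t^2I)$ is within $Ct^M$ of $\xi$ in $L_1$. Since $|\mathcal L^j\xi|\le C\zeta^{M-2j}$, we have $\xi^\circ\ge0$ where $\zeta\ge Ct$, and $|\xi^\circ|\le Ct^M$ elsewhere. So we may replace $\xi^\circ$ by its positive part.

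On each cube of side $t$, Carath\'eodory's theorem replaces this measure by one with at most $(k+1)^d$ atoms and the same moments of order below $k$. A $k$th directional derivative of the standard normal density has $L_1$ norm at most $\sqrt{k!}$. The convolution therefore changes by at most $Cd^{k/2}/\sqrt{k!}$ in $L_1$. With $k=\lceil\log n\rceil$, we have approximated $\xi$ within $Cn^{-2}$ by a nonnegative combination of $Ct^{-d}(\log n)^d$ normal densities. The constants depend only on $M$, the size of the support, a lower bound for $\varrho$, and bounds on finitely many derivatives of $\zeta$ and $\varrho$.

For the design of Theorem \ref{thm smooth}, every bump is an affine image of a multiple of the piece $\zeta_0^2=(\zeta_0^{2/M})^M$. Discard the levels with $2^{-2l\beta}<\eps^2/(\log n)^2$. This loses mass $O\{\eps^2/(\log n)^2\}$ and leaves at most $J_n^*(\log n)^C$ pieces.

For the uniform design, let $u$ range over $1,\frac12,\frac14,\ldots$, and let $e$ range over a maximal $\sqrt u$-separated subset of the unit sphere. Put
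\[
\zeta_{u,e}(x)=\vartheta_1\{(1-|x|^2)/u\}\,\vartheta_2(|x-e|^2/u).
\]
The functions $\vartheta_1,\vartheta_2\ge0$ are smooth; $\vartheta_1$ is positive on $[\frac12,1]$ and vanishes off $[\frac14,2]$, while $\vartheta_2$ is positive on $[0,4]$ and vanishes beyond $5$. The supports have bounded overlap, and $G=\sum\zeta_{u,e}^M$ is bounded away from zero and infinity on the open ball. So the indicator of the open ball is $\sum\zeta_{u,e}^M/G$.

Use the coordinates $x=e-uy_1e+\sqrt u\,y'$, with $y'\perp e$. In them the support of $\zeta_{u,e}$ is uniformly bounded. For every bump that meets this support, the arguments of $\vartheta_1$ and $\vartheta_2$ are quadratics in $y$ with uniformly bounded coefficients. Hence the $\zeta_{u,e}^M/G$ are affine images of pieces with uniform constants, and their Jacobians $u^{(d+1)/2}$ have a bounded sum. Discard those with $u<\eps^2/(\log n)^2$. Again this loses mass $O\{\eps^2/(\log n)^2\}$ and leaves at most $J_n^*(\log n)^C$ pieces. The covariance eigenvalues are $t^2u^2$ and $t^2u$.

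In either case, approximate the remaining pieces and append a standard normal component. Add $n^{-2}/N$ to each of the $N$ weights and normalize. For large $M$ the resulting $p^*$ obeys the stated bounds on its size and parameters. It also satisfies $\int|p^*-p_0|\le C\eps^2/(\log n)^2$ and $p_0/p^*\le n^C$. Since $\log z\le(1-1/z)(1+\log z)$ for $z\ge1$, we get $\int p_0\log_+(p_0/p^*)=o(\eps^2)$. Markov's inequality gives the likelihood bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm sharp}]
Fix the weights and kernels at those of $p^*$, with $N\le J_n^*n^{\gamma/2}$ components. Take $s_k=1$ and $b_k(x)=b^\top x$ with $b\sim N(0,I)$. Let the $\tau_k$ equal a common $\tau$, uniform on a compact subinterval of $(0,\infty)$ that has the true value in its interior. Conditions (C2)--(C4) are immediate.

With prior probability at least $e^{-CN\log n}$, all of $a_1,\ldots,a_N,b,\tau$ are within $n^{-2}$ of the true intercept, slope and scale. On this event $|\log(g/g_0)(y|x)|\le Cn^{-2}(1+y^2)$ for $x\in\bbU_d$. Together with Lemma \ref{lem approx} and $N\log n=o(n\eps^2)$, this gives (C1).

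Because $p$ is fixed, the posterior is that of the model $p_0g$, whose Hellinger metric is $\rho$. By the chain rule, the predictive risks over sample sizes $1,\ldots,n$ sum to the divergence of the true law of the sample from its prior predictive law in this model. The prior mass bound shows that this is $O(N\log n)$. The parameters bounded by $n$ give densities with Hellinger entropy $O(N\log n)$ at radius $1/n$, and the other parameters have prior probability at most $e^{-cn^2}$. Theorem 2.1 of \citet{ggv00} now gives the rate $(N\log n/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor mew}]
Given the covariance matrix and the covariate mean of a component, its response mean is normal with a fixed variance. So the prior has the form (\ref{model}) with constant $s_k$. For small $\gamma$ put
\[
\tilde\eps=n^{-1/(d+5)},\qquad K=n^{1+3\gamma}\tilde\eps^2,\qquad\eps=n^{2\gamma}\tilde\eps .
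\]
By Theorem \ref{thm ball} it suffices to verify (C1)--(C3) at rate $\eps$. The argument is the same for the conditioned base measure.

Apply Lemma \ref{lem approx} with $\tilde\eps$. Then $f^*=p^*g_0$ is a mixture of $N\le\tilde\eps^{-(d-1)}n^\gamma$ normals on $\R^{d+1}$, with bounded means and with precision eigenvalues in $[c,C\tilde\eps^{-4}n^\gamma]$. Require the first $N$ stick-breaking weights to lie between $1-1/(2n)$ and $1-1/(4n)$ times those of $f^*$. Require the first $N$ means and precision matrices to be within $n^{-C}$ of those of $f^*$, with $C$ large. Then $f\ge(1-1/n)f^*$ on $\bbU_d\times[-\log n,\log n]$, a set that contains the sample with probability tending to one. The beta, normal and Wishart densities give these requirements prior probability at least $\exp\{-CN(\log n+\tilde\eps^{-4}n^\gamma)\}$. As $\tilde\eps^{-(d+3)}=n\tilde\eps^2$, the integral in (C1) exceeds $e^{-K}$ with probability tending to one. Note that $K=n^{1-\gamma}\eps^2$.

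As in Lemma \ref{lem count}, we may now neglect events whose probability under the joint law of parameters and data is at most $e^{-2K}$. Let $N'=\lceil K\log n\rceil$. The variable $-\log\sum_{k>N'}\pi_k$ is gamma distributed with shape $N'$, so $\sum_{k>N'}\pi_k>n^{-2}$ has prior probability at most $e^{-N'}$. We may also assume that the first $N'$ means have norm at most $n$, and the first $N'$ precision matrices norm at most $n^2$. In particular $\tau_k\ge1/n$ for $k\le N'$. A component with $\tau_k>(\log n)^2$ has at least half its mass on $|y|>\log n$. If such components have total weight above $\eps^2/2$, the model gives probability at most $e^{-n\eps^2/4}$ to the event $\max_i|Y_i|\le\log n$. This proves (C3) with $C_0=3$.

Finally, collapse the complement of $\bbU_d$ to a point, which leaves $h(p,p_0)$ unchanged. Discretize the first $N'$ weights, covariate means and covariate precision matrices at mesh $n^{-C}$. This shows that the design densities not yet neglected have Hellinger entropy $O(N'\log n)=o(n\eps^2)$ at radius $n^{-1/2}$. Theorem 7.1 of \citet{ggv00} then provides tests of $p_0$ against those with $h(p,p_0)>\eps$, with both errors at most $e^{-cn\eps^2}$. Since $K=o(n\eps^2)$, this proves (C2).
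\end{proof}

\section{Discussion}
\label{disc}

The lower bounds allow the prior to know $p_0$. The loss therefore comes from having to represent the design by components that each carry a regression parameter, and extra unlabeled covariate values would not remove it. The bounds also allow every $b_k$ to equal the true regression function. So the loss persists when a good regression model is added to the components, as long as their own intercepts stay free.

This freedom cannot be dropped from the assumptions. If $s_k=0$ and the components share one $b$ and one $\tau$, independent of the weights and kernels, then (\ref{model}) is the product of a density model and a regression model, and the design has no effect on the regression posterior. Priors that tie many intercepts together, or under which the posterior drives $s_k/\tau_k$ to zero polynomially fast, are outside our theorems. So are mixtures that violate (C3) by spreading their weight over very many tiny components.

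Three limitations remain. The predictive bound needs (C4), although the bound on the posterior of the conditional density does not. The cells in Theorems \ref{thm smooth} and \ref{thm ball} have small total design probability, so these theorems concern integrated error and do not rule out fast convergence at a fixed interior point. And for designs that are positive everywhere, Theorem \ref{thm vc} falls short of the exponent in Theorem \ref{thm smooth} by a factor $\eps_n^2$ in squared error and does not treat predictive risk. We do not know whether normal kernels with unrestricted covariance matrices can exploit this gap.

\end{document}
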